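# The infinite horizon maximum principle with unobserved additive Lévy noise: an exact criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which unobserved additive Lévy noises guarantee the necessary maximum principle at every positive discount rate. The problems considered have a compact convex control set, a smooth Lipschitz drift, a smooth bounded reward, and diffusion and jump coefficients that do not depend on the state. The coefficients may be random. The principle holds for all such problems if and only if the real part of the Lévy exponent has unbounded averages along every Lipschitz path that escapes to infinity at linear speed. On the line this excludes only compound Poisson processes with drift. In the plane, infinite activity in every direction is not enough.

## 1. Introduction

We study the maximization of

$$J(u)=E\Big[\int_0^\infty e^{-\rho t}f(t,X(t),u(t))\,dt\Big],\qquad \rho>0,$$

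where $X$ is a jump diffusion and the control $u$ is based on partial information. In such a problem some of the noise is hidden from the controller. We ask whether this hidden noise can by itself guarantee the maximum principle, and exactly which noises do so.

The difficulty lies in the adjoint process. Halkin [7] showed that, even for deterministic problems, its terminal condition cannot simply be moved to infinity. For jump diffusions with partial information, Haadem, Øksendal and Proske [6] use a limit inequality instead, and their necessary maximum principle assumes that an adjoint process with this property exists. A transversality condition is also assumed in [2]. Orrieri and Veverka [12] and Zheng and Shi [14] construct the adjoint process, but they need a discount rate that is large compared with the monotonicity and growth constants of the system. The existence theorem in [6, Section 3] has a restriction of the same kind.

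Here the hidden noise is an additive Lévy process $L$, independent of the coefficients and of the controller's information. Let $\Psi$ be the real part of its exponent. We call a Lipschitz path $\gamma:[0,\infty)\to\mathbb R^n$ a **quiet ray** of $L$ if, for some $K<\infty$,

$$|\gamma(t)|\ge t\quad\text{and}\quad\int_0^t\Psi(\gamma(s))\,ds\le Kt\qquad\text{for all }t\ge0.\tag{1}$$

We consider compact convex control sets, smooth Lipschitz drifts and smooth bounded rewards. The diffusion and jump coefficients may be controlled, but they do not depend on the state. For this class we prove a dichotomy.

* If $L$ has no quiet ray, then for every $\rho>0$ and every problem there is a unique adjoint process with the transversality property (7) below, and optimal controls satisfy the maximum principle. No dissipativity is needed.
* If $L$ has a quiet ray, then for every $\rho>0$ there is a problem, with random coefficients, whose optimal control satisfies the maximum principle with no adjoint process at all.

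As in [6], the principle is understood in normal form, with multiplier one on the reward. The papers [6, 12, 14] allow state-dependent noise coefficients and unbounded rewards, which we do not. Example 6.1 shows that our criterion does not extend to state-dependent jumps.

The main tool is a subexponential gradient bound, uniform over drifts that are merely measurable in time. Stronger bounds are known for nondegenerate Gaussian noise [5] and for Lévy measures with suitable absolutely continuous minorants [10, 13]. For singular Lévy measures the closest work is that of Nourdin and Simon [11] and Kulik [9]. They showed that a nondegenerate autonomous drift can turn infinitely many small jumps into a density. Our bound also rests on the interaction of drift and jumps, but it requires no nondegeneracy of the drift. Its proof uses a weight built from a path metric, an idea borrowed from Agmon [1] and applied here in frequency space.

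Section 2 sets up the problem. Section 3 constructs the adjoint process, and Section 4 proves the maximum principle. Section 5 works out the criterion in examples, and Section 6 shows that it is necessary.

## 2. Preliminaries

Let $L$ be a Lévy process in $\mathbb R^n$ with Gaussian covariance $Q$, Lévy measure $\nu$ and $E[e^{i\langle\xi,L(t)\rangle}]=e^{-t\psi(\xi)}$. No moments are assumed. The function

$$\Psi(\xi)=\operatorname{Re}\psi(\xi)=\tfrac12\langle\xi,Q\xi\rangle+\int(1-\cos\langle\xi,z\rangle)\,\nu(dz)$$

is continuous and even, and

$$\Psi(\xi+\eta)\le2\Psi(\xi)+2\Psi(\eta),\qquad\Psi(\eta)\le C(1+|\eta|^2).\tag{2}$$

Let $B$ be a finite-dimensional Brownian motion, $\tilde N(dz,dt)=N(dz,dt)-\nu_0(dz)dt$ a compensated Poisson random measure, and $\mathcal G_0$ a $\sigma$-algebra. We assume that $L,B,N,\mathcal G_0$ are independent. Let $\mathcal G_t$ be the filtration generated by $\mathcal G_0,B,N$, and let $\mathcal F_t$ be generated by these together with $L$. The information of the controller is any subfiltration

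$$\mathcal E_t\subset\mathcal G_t\subset\mathcal F_t .$$

All filtrations are augmented in the usual way. The set $\mathcal A_{\mathcal E}$ of controls consists of the $\mathcal E_t$-predictable processes with values in a compact convex set $U\subset\mathbb R^d$. The state equation is

$$dX(t)=b(t,X(t),u(t))dt+\sigma(t,u(t))dB(t)+\int\theta(t,u(t),z)\tilde N(dz,dt)+dL(t),\tag{3}$$

with $X(0)=x_0\in\mathbb R^n$. The coefficients $b,\sigma,\theta,f$ may be random and are $\mathcal G_t$-predictable. We assume the following, with bounds uniform in $(t,x,u,\omega)$.

**A1.** The coefficients are $C^2$ in $(x,u)$. The functions $f$, $\sigma$, $b(t,0,u)$ and the first and second derivatives of $b,\sigma,f$ are bounded. The function $\theta$ and its first two $u$-derivatives are dominated by a fixed element of $L^2(\nu_0)$.

**A2.** The functions $b$ and $f$ are $C^\infty$ in $x$, and each of their $x$-derivatives of positive order is bounded.

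The Hamiltonian is

$$H(t,x,u,p,q,r)=e^{-\rho t}f(t,x,u)+\langle b(t,x,u),p\rangle+\operatorname{tr}(\sigma(t,u)^\top q)+\int\langle\theta(t,u,z),r(z)\rangle\nu_0(dz).$$

We write $H(t)$, $f(t)$, $b_x(t)$ and so on for values along the processes under consideration. The adjoint equation is

$$dp(t)=-\nabla_xH(t)\,dt+q(t)dB(t)+\int r(t,z)\tilde N(dz,dt)+dM(t).\tag{4}$$

Here $M$ is an $\mathcal F_t$-martingale, null at $0$ and strongly orthogonal to $B$ and $\tilde N$, which accounts for the noise $L$. A *solution* has $p$ càdlàg and adapted, $q$ and $r$ predictable, and

$$E\Big[\sup_{t\le T}|p(t)|^2+|M(T)|^2+\int_0^T\Big(|q(t)|^2+\int|r(t,z)|^2\nu_0(dz)\Big)dt\Big]<\infty\tag{5}$$

for all $T<\infty$. A control $\hat u$ satisfies the *maximum principle* with an associated solution of (4) if, $dt\otimes P$-a.e.,

$$\big\langle E[\nabla_uH(t)\mid\mathcal E_t],\,v-\hat u(t)\big\rangle\le0\qquad\text{for all }v\in U.\tag{6}$$

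Finally, let $\Phi(s,t)$ solve $\partial_s\Phi(s,t)=b_x(s)\Phi(s,t)$ with $\Phi(t,t)=I$. Our transversality condition is

$$\lim_{T\to\infty}E[\Phi(T,t)^\top p(T)\mid\mathcal F_t]=0\quad\text{in }L^2(P),\text{ for every }t\ge0.\tag{7}$$

## 3. Existence and Uniqueness

**Theorem 3.1 (The adjoint process).** *Assume A1–A2 and that $L$ has no quiet ray. For every $\rho>0$ and $u\in\mathcal A_{\mathcal E}$, equation (4) has exactly one solution satisfying (7). It is given by*

$$p(t)=\int_t^\infty e^{-\rho s}E[\Phi(s,t)^\top\nabla_xf(s)\mid\mathcal F_t]\,ds,\tag{8}$$

*and $|p(t)|\le Ce^{-\rho t}$ with a constant $C$ independent of $u$.*

**Remark 3.1.** Formula (8) is a stochastic form of the Cauchy-type formula of [3]; compare the linear BSDE lemma in [6, Section 5]. The order of integration matters here. Since $\Phi(s,t)$ may grow faster than $e^{\rho s}$, the integral need not converge before the conditional expectation is taken.

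The proof uses two lemmas. The first gives a function that stays within a bounded distance of $|\xi|$ and is almost flat wherever $\Psi$ is of moderate size.

**Lemma 3.2.** *Suppose that $L$ has no quiet ray. For every $\delta>0$ there are $c\ge1$ and a locally Lipschitz function $\chi$ on $\mathbb R^n$ such that*

$$|\xi|+c\le\chi(\xi)\le|\xi|+2c,\qquad|\nabla\chi|\le\delta(1+\Psi)\quad\text{a.e.}\tag{9}$$

*Proof.* Let $d(\eta,\xi)$ be the infimum, over polygonal paths from $\eta$ to $\xi$, of the arc length integral of $1+\Psi$. We claim that for some $c\ge1$,

$$|\xi-\eta|\le\delta\,d(\eta,\xi)+c\qquad\text{for all }\xi,\eta.\tag{10}$$

Suppose not. Then for each $j\in\mathbb N$ there are a unit speed path $\Gamma_j$ on an interval $[0,T_j]$ and a unit vector $e_j$ such that

$$G_j(t)=\langle e_j,\Gamma_j(t)\rangle-\delta\int_0^t(1+\Psi(\Gamma_j(s)))\,ds$$

satisfies $G_j(T_j)\ge G_j(0)+j$. Let $t_j$ be a minimum point of $G_j$. Since $G_j'\le1$, we have $T_j-t_j\ge j$. Put $\gamma_j(t)=\Gamma_j(t_j+t)-\Gamma_j(t_j)$ for $0\le t\le j$. By minimality,

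$$\delta\int_0^t\big(1+\Psi(\Gamma_j(t_j+s))\big)ds\le|\gamma_j(t)|\le t.$$

Dividing by $t$ and letting $t\downarrow0$ gives $\Psi(\Gamma_j(t_j))\le1/\delta$. Together with (2) this yields

$$|\gamma_j(t)|\ge\delta t,\qquad\int_0^t\Psi(\gamma_j(s))\,ds\le4t/\delta .$$

The paths $\gamma_j$ are 1-Lipschitz and start at $0$, so a subsequence converges locally uniformly to a path $\gamma_\infty$. Then $t\mapsto\gamma_\infty(t/\delta)$ is a quiet ray. This contradiction proves (10).

Now set $\chi(\xi)=2c+\inf_\eta\{|\eta|+\delta\,d(\eta,\xi)\}$. The choice $\eta=\xi$ gives the upper bound in (9), and (10) gives the lower bound. The gradient bound follows from $|\chi(\xi)-\chi(\xi')|\le\delta\,d(\xi,\xi')$. ∎

**Lemma 3.3 (Gradient bound).** *Suppose that $L$ has no quiet ray. Let $a:[0,T]\times\mathbb R^n\to\mathbb R^n$ be Borel and smooth in $x$, with $a(\cdot,0)$ bounded, and let $F:\mathbb R^n\to\mathbb R$ be smooth. Assume*

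$$|D_x^ka|\le A_k\quad(k\ge1),\qquad|D^kF|\le A_k\quad(k\ge0).$$

*Let $dZ^x(t)=a(t,Z^x(t))dt+dL(t)$, $Z^x(0)=x$. Then for every $\varepsilon>0$,*

$$|\nabla_xE[F(Z^x(T))]|\le Ce^{\varepsilon T},$$

*where $C$ depends only on $\varepsilon$, the sequence $(A_k)$ and the law of $L$.*

*Proof.* We show that all Sobolev norms grow at most at one common exponential rate, and then interpolate with the supremum norm.

*Step 1: reductions.* The equation is a pathwise ODE for $Z^x-L$, and

$$\nabla_xE[F(Z^x(T))]=E[D_xZ^x(T)^\top\nabla F(Z^x(T))],\qquad|D_xZ^x(T)|\le e^{A_1T}.\tag{11}$$

Write $L=L'+L''$, where $L'$ is a Lévy martingale with bounded jumps and $L''$ is an independent compound Poisson process with drift. Conditioning on $L''$ and subtracting it from $Z^x$ replaces $a$ and $F$ by translates, with the same $A_k$. It changes $\Psi$ by a bounded function, so $L'$ has no quiet ray. We may therefore assume $L=L'$, so that $E\sup_{t\le T}|L(t)|\le C\sqrt T$.

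By subtracting the solution of $\dot y=a(t,y)$, $y(0)=x$, we may also assume that $x=0$ and $a(t,0)=0$. Gronwall's inequality then gives $\sup_{t\le T}|Z^0(t)|\le e^{A_1T}\sup_{t\le T}|L(t)|$.

Fix $\zeta\in C_c^\infty(\mathbb R^n;[0,1])$ with $\zeta=1$ on $\{|x|\le2\}$. For $R\ge1$, multiply $a$ and $F$ by $\zeta(\cdot/R)$. Since $|a(t,x)|\le A_1|x|$, the new functions satisfy the hypotheses with constants $A_k'\ge A_k$ independent of $R$. By (11), the gradient at $0$ changes by at most

$$2A_1'e^{A_1'T}P\Big(\sup_{t\le T}|Z^0(t)|\ge R\Big)\le Ce^{2A_1'T}\sqrt T/R .$$

We take $R=e^{(2A_1'+1)T}$, which makes this error bounded, and work with the truncated functions from now on. We may also assume that $a$ is smooth in $t$. Indeed, mollification in $t$ preserves the bounds, and (11) converges by Gronwall's inequality.

Let $v(t,x)$ be the expectation of $F(Z(T))$ when $Z$ starts from $x$ at time $t$. The flow maps are diffeomorphisms whose derivatives and inverse Jacobians have deterministic bounds on $[0,T]$. Hence $v(t,\cdot)$ is bounded in each Sobolev space $H^\ell$. It solves the backward equation

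$$\partial_tv+\langle a,\nabla v\rangle-\psi(D)v=0,\qquad v(T)=F,\tag{12}$$

where $D=-i\nabla$, and so $v\in C^1([0,T];H^\ell)$ for all $\ell$. Moreover $|v|\le A_0$ and $\|F\|_{H^\ell}\le C_\ell R^{n/2}$.

*Step 2: the weight.* Fix an integer $\ell>1+n/2$. Let $\delta>0$ and take $\chi$ from Lemma 3.2. In Steps 2 and 3, the constants $C_\ell$ depend on neither $\delta$ nor $T$.

Fix a Schwartz function $\phi\ge0$ of integral one whose Fourier transform is supported in the unit ball, and put $m=\chi^\ell*\phi$. By (9) and (2),

$$\chi(\xi+\eta)\le(2+|\eta|)\chi(\xi),\qquad1+\Psi(\xi+\eta)\le C(1+|\eta|)^2(1+\Psi(\xi)).$$

Thus $C_\ell^{-1}\chi^\ell\le m\le C_\ell\chi^\ell$. Using also $|\nabla\chi^\ell|\le\ell\delta\chi^{\ell-1}(1+\Psi)$ and $|\xi|\le\chi(\xi)$, we obtain

$$|\xi|\,|\nabla m(\xi+\eta)|\le C_\ell\,\delta\,(1+|\eta|)^{\ell+1}(1+\Psi(\xi))\,m(\xi).\tag{13}$$

By the choice of $\phi$, the operator $m(D)$ is convolution with a distribution $\mathcal K$ supported in the unit ball.

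*Step 3: the commutator.* Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to complex $L^2(\mathbb R^n)$, and put

$$\|g\|_*^2=\|(1+\Psi(D))^{1/2}g\|^2=\|g\|^2+\tfrac12\|Q^{1/2}\nabla g\|^2+\tfrac12\int\|g(\cdot+z)-g\|^2\nu(dz).$$

The last expression and $\int(1\wedge|z|^2)\nu(dz)<\infty$ give

$$\|hg\|_*\le C(\|h\|_\infty+\|\nabla h\|_\infty)\|g\|_*.\tag{14}$$

Let $a_k$ be a component of $a(t,\cdot)$. By Fourier inversion in $z$, write

$$\zeta(z)\int_0^1\partial_ja_k(x-sz)\,ds=\int h_j(x,\eta)e^{-i\langle\eta,z\rangle}d\eta .$$

The left side has compact support in $z$ and bounded derivatives of all orders. Therefore

$$|h_j(x,\eta)|+|\nabla_xh_j(x,\eta)|\le C_\ell(1+|\eta|)^{-\ell-n-2}.\tag{15}$$

For $|z|<2$ we have

$$a_k(x-z)-a_k(x)=-\sum_jz_j\int h_j(x,\eta)e^{-i\langle\eta,z\rangle}d\eta.$$

Multiply by $g(x-z)$ and apply $\mathcal K$ in the variable $z$. Convolution with $z_je^{-i\langle\eta,z\rangle}\mathcal K$ has symbol $i\,\partial_jm(\xi+\eta)$, so for $g\in\bigcap_\ell H^\ell$ we get the identity

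$$[m(D),a_k]g=-i\sum_j\int h_j(\cdot,\eta)\,(\partial_jm)(D+\eta)g\,d\eta .$$

Put $w=m(D)v$ and take $g=\partial_kv$. By (13), (14) and (15),

$$\begin{aligned}\big|\big(w,h_j(\cdot,\eta)(\partial_jm)(D+\eta)\partial_kv\big)\big|&\le\|\overline{h_j(\cdot,\eta)}\,w\|_*\,\big\|(1+\Psi(D))^{-1/2}(\partial_jm)(D+\eta)\partial_kv\big\|\\&\le C_\ell\,\delta\,(1+|\eta|)^{-n-1}\|w\|_*^2 .\end{aligned}$$

Integrating in $\eta$ gives

$$\sum_k\big|(w,[m(D),a_k]\partial_kv)\big|\le C_\ell\,\delta\,\|w\|_*^2.\tag{16}$$

*Step 4: conclusion.* Choose $\delta$ so that $C_\ell\delta\le1$ in (16). Applying $m(D)$ to (12), we find

$$\begin{aligned}-\frac12\frac d{dt}\|w\|^2&=-\frac12\int(\operatorname{div}a)|w|^2dx+\operatorname{Re}\sum_k(w,[m(D),a_k]\partial_kv)-\|w\|_*^2+\|w\|^2\\&\le\big(1+\tfrac n2A_1'\big)\|w\|^2 .\end{aligned}$$

With $\delta$ now fixed, $\|m(D)\,\cdot\,\|$ is equivalent to the $H^\ell$ norm, with constants independent of $T$. Hence

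$$\|v(0)\|_{H^\ell}\le C_\ell e^{\Lambda T},\qquad\Lambda=1+\tfrac n2A_1'+\tfrac n2(2A_1'+1).$$

The rate $\Lambda$ does not depend on $\ell$. Split $v(0)$ by a smooth Fourier cutoff at frequency $e^{\varepsilon T}$. Bernstein's inequality for the low frequencies and the Cauchy–Schwarz inequality for the high ones give

$$\|\nabla v(0)\|_\infty\le C_\ell\,e^{\varepsilon T}\big(\|v(0)\|_\infty+e^{-\varepsilon(\ell-n/2)T}\|v(0)\|_{H^\ell}\big).$$

It remains to choose $\ell$ with $\varepsilon(\ell-n/2)\ge\Lambda$. ∎

*Proof of Theorem 3.1.* Fix $t\le s$, and let $X^{t,x}$ solve (3) from $x$ at time $t$. Let $I(\cdot)$ be the sum of the $dB$ and $\tilde N$ integrals in (3), started at $t$. This process is $\mathcal G_\infty$-measurable and does not depend on $x$. The increments of $L$ after $t$ are independent of $\mathcal G_\infty\vee\mathcal F_t$. Integrating them out defines

$$v_{t,s}(x)=E[f(s,X^{t,x}(s),u(s))\mid\mathcal G_\infty],$$

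which is $C^1$ in $x$. Conditionally on $\mathcal G_\infty$, Lemma 3.3 applies to $X^{t,x}-I$, with drift $b(\cdot,x+I(\cdot),u(\cdot))$ and with $F(x)=f(s,x+I(s),u(s))$. The constants $A_k$ are deterministic and independent of $u$. Taking $\varepsilon=\rho/2$ and using (11), we obtain

$$|\nabla v_{t,s}|\le Ce^{\rho(s-t)/2},\qquad\nabla v_{t,s}(X(t))=E[\Phi(s,t)^\top\nabla_xf(s)\mid\mathcal G_\infty\vee\mathcal F_t].\tag{17}$$

So the integral (8) converges in $L^\infty(P)$, and $|p(t)|\le Ce^{-\rho t}$.

Put $\Xi(t)=\int_0^te^{-\rho s}\Phi(s,0)^\top\nabla_xf(s)\,ds$. As $T\to\infty$, the martingales $E[\Xi(T)\mid\mathcal F_t]$ converge in $L^\infty(P)$, for each $t$, to

$$W(t)=\Xi(t)+\Phi(t,0)^\top p(t).$$

Thus $W$ is a martingale, bounded on bounded time intervals. Taking its càdlàg version, we have

$$dp(t)=-\big(e^{-\rho t}\nabla_xf(t)+b_x(t)^\top p(t)\big)dt+(\Phi(t,0)^\top)^{-1}dW(t).$$

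The orthogonal decomposition of the last term with respect to $B$ and $\tilde N$ (see [8, Section III.4]) gives $q,r,M$ satisfying (4) and (5).

Conversely, for any solution of (4) the process $\Xi+\Phi(\cdot,0)^\top p$ is a martingale. Hence

$$p(t)=\int_t^Te^{-\rho s}E[\Phi(s,t)^\top\nabla_xf(s)\mid\mathcal F_t]\,ds+E[\Phi(T,t)^\top p(T)\mid\mathcal F_t].$$

This shows that (7) is equivalent to (8). Finally, $p$ determines $q,r,M$ by orthogonality. ∎

## 4. Optimal control with unobserved Lévy noise

**Theorem 4.1 (Maximum principle at every discount rate).** *Assume A1–A2 and that $L$ has no quiet ray. Let $\rho>0$, and let $\hat u\in\mathcal A_{\mathcal E}$ be optimal. Then (6) holds with the solution $(p,q,r,M)$ associated with $\hat u$ in Theorem 3.1.*

**Remark 4.1.** Where $\hat u(t)$ is interior to $U$, condition (6) reads $E[\nabla_uH(t)\mid\mathcal E_t]=0$, which is the conclusion of [6, Section 6]. If $H$ is concave in $u$, it says that $\hat u(t)$ maximizes the conditional Hamiltonian.

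**Remark 4.2.** If in addition $b$ is bounded, the limit inequality assumed in [6] becomes a consequence. Indeed, $E\sup_{s\le t}|X^u(s)-\hat X(s)|\le C(1+t)$ for every $u$, while $|p(t)|\le Ce^{-\rho t}$. Summing over unit time intervals shows that $\langle p(t),X^u(t)-\hat X(t)\rangle\to0$ almost surely.

*Proof.* We reduce to a finite horizon, where the argument is the usual one (compare [4]). Fix $T<\infty$ and $u\in\mathcal A_{\mathcal E}$. Put $\beta=(u-\hat u)\mathbf 1_{[0,T]}$ and $u^\epsilon=\hat u+\epsilon\beta$ for $0\le\epsilon\le1$, and let $X^\epsilon$ be the corresponding state. The process $L$ cancels in $X^\epsilon-\hat X$. By A1 and Gronwall's inequality, $(X^\epsilon-\hat X)/\epsilon$ converges in $L^2$, uniformly on $[0,T]$, to the solution of

$$dY=(b_xY+b_u\beta)dt+\sigma_u\beta\,dB+\int\theta_u\beta\,\tilde N(dz,dt),\qquad Y(0)=0 .$$

The processes $u^\epsilon$ all agree after time $T$. Therefore

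$$J(u^\epsilon)=E\Big[\int_0^Te^{-\rho t}f(t,X^\epsilon(t),u^\epsilon(t))\,dt+V(X^\epsilon(T))\Big],\qquad V=\int_T^\infty e^{-\rho s}v_{T,s}\,ds,$$

where $v_{T,s}$ is built from $\hat u$. By (17) and (8), the random function $V$ is $C^1$, its gradient has a deterministic bound, and $E[\nabla V(\hat X(T))\mid\mathcal F_T]=p(T)$. We may thus differentiate under the expectation:

$$0\ge\frac d{d\epsilon}J(u^\epsilon)\Big|_{0+}=E\Big[\int_0^Te^{-\rho t}\big(\langle\nabla_xf,Y\rangle+\langle\nabla_uf,\beta\rangle\big)dt+\langle p(T),Y(T)\rangle\Big].$$

By Itô's product rule, (5) and the orthogonality of $M$,

$$E\langle p(T),Y(T)\rangle=E\int_0^T\Big(-e^{-\rho t}\langle\nabla_xf,Y\rangle+\langle p,b_u\beta\rangle+\operatorname{tr}(q^\top\sigma_u\beta)+\int\langle r,\theta_u\beta\rangle\,d\nu_0\Big)dt .$$

Combining the last two formulas, we get $E\int_0^T\langle\nabla_uH(t),u(t)-\hat u(t)\rangle dt\le0$.

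Let $h$ be an $\mathcal E_t$-predictable process equal to $E[\nabla_uH(t)\mid\mathcal E_t]$ for a.e. $t$. Given $v\in U$, take $u=v$ on the predictable set $\{\langle h,v-\hat u\rangle>0\}$ and $u=\hat u$ elsewhere. The inequality shows that this set is $dt\otimes P$-null on $[0,T]\times\Omega$. Letting $v$ range over a countable dense subset of $U$, and $T$ over the integers, proves (6). ∎

## 5. Examples

There is no quiet ray if $\Psi(\xi)\to\infty$ as $|\xi|\to\infty$, in particular if $L(1)$ has a density. On the other hand, suppose that $\langle e,L\rangle$ is a compound Poisson process with drift (possibly with no jumps) for some unit vector $e$. Then $\Psi$ is bounded on $\mathbb Re$, and $\gamma(t)=te$ is a quiet ray. The following test covers many of the remaining cases.

**Lemma 5.1.** *If $L$ has a quiet ray, then there is $e\ne0$ such that*

$$Qe=0\qquad\text{and}\qquad\int\frac{|\langle e,z\rangle|}{|z|}\,\nu(dz)<\infty.\tag{18}$$

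*Proof.* Let $\gamma$ satisfy (1). Choose $t_j\to\infty$ such that $\gamma(t_j)/t_j$ converges to some $e$. Then $|e|\ge1$.

If $Qe\ne0$, the Lipschitz property gives $|Q^{1/2}\gamma|\ge ct_j$ on $[t_j,(1+c)t_j]$, for some $c>0$ and all large $j$. The integral of $\Psi(\gamma)$ over this interval is then at least $c^3t_j^3/2$, contradicting (1).

For $y(t)=\langle\gamma(t),z\rangle$ we have $|(y-\sin y)'|\le\operatorname{Lip}(\gamma)|z|(1-\cos y)$ a.e. Hence

$$\frac{|\langle e,z\rangle|}{|z|}\le\operatorname{Lip}(\gamma)\liminf_j\frac1{t_j}\int_0^{t_j}(1-\cos\langle\gamma(t),z\rangle)\,dt .$$

By Fatou's lemma, the integral in (18) is at most $K\operatorname{Lip}(\gamma)$. ∎

In particular, Theorem 4.1 applies under the wide cone condition of [9]. That condition asks that for each unit vector $e$ some cone $\{|\langle e,z\rangle|\ge c|z|\}$, $c>0$, have infinite $\nu$-measure.

**Example 5.1 (Scalar noise and independent coordinates).** For $n=1$, condition (18) says that $Q=0$ and $\nu(\mathbb R)<\infty$. So *$L$ has a quiet ray if and only if it is a compound Poisson process with drift*. Any infinite Lévy measure, however sparse, gives the maximum principle under A1–A2 for all $\rho>0$.

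If $n\ge2$ and the coordinates of $L$ are independent, then $Q$ is diagonal and $\nu$ is carried by the axes. By (18), there is a quiet ray exactly when some coordinate is a compound Poisson process with drift.

**Example 5.2 (A quiet ray that cannot be straight).** Let $n=2$, $Q=0$ and

$$\nu=\sum_{j\ge1}\delta_{z_j},\qquad z_j=\frac1{j!}(1,\varepsilon_j),$$

where $\varepsilon_j$ decreases strictly to $0$. The case $\varepsilon_j=1/j!$ is used for another purpose in [9, Example 2.1]. A line through the origin contains at most one atom, so every projection $\langle e,L\rangle$, $e\neq0$, has infinite activity. We claim that

$$L\text{ has a quiet ray}\iff\sum_j\varepsilon_j<\infty .$$

If the sum diverges, then (18) fails for every $e\ne0$, and there is no quiet ray.

Suppose that it converges. Put $d_j=\varepsilon_j-\varepsilon_{j+1}$ and $l_j=2\pi j!$. We construct a path $\Gamma=(\sum_jx_j,-y)$ with all variables starting at $0$. Let $y$ increase, with $dx_j=d_j\,dy$. Whenever some $x_j$ reaches $l_j$, freeze the other variables and move $x_j$ continuously back to $0$. Simultaneous resets are carried out one at a time. Only finitely many resets occur while $y$ remains bounded.

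Except during its own resets, $x_j\equiv d_jy\pmod{l_j}$. Also $\sum_{j\ge k}d_j=\varepsilon_k$, and $l_j/l_k$ is an integer for $j\ge k$. So whenever no index $j\ge k$ is being reset,

$$\langle\Gamma,z_k\rangle\equiv\frac1{k!}\sum_{j<k}x_j\pmod{2\pi},\qquad0\le\frac1{k!}\sum_{j<k}x_j\le\frac{4\pi}k .$$

Hence $\Psi(\Gamma)\le C_0:=\sum_k8\pi^2/k^2$ outside resets, and $\Psi(\Gamma)\le C_0+2j$ during a reset of $x_j$.

Up to level $y$, the resets of $x_j$ have total length at most $d_jy$. Parametrizing $\Gamma$ by arc length $t$, we get $y\le t\le(1+2\varepsilon_1)y$. Since $\sum_jjd_j=\sum_j\varepsilon_j$, it follows that

$$|\Gamma(t)|\ge\frac t{1+2\varepsilon_1},\qquad\int_0^t\Psi(\Gamma(s))\,ds\le\Big(C_0+2\sum_j\varepsilon_j\Big)t .$$

After a linear time change, $\Gamma$ is a quiet ray. No straight ray is quiet, since $1-\cos(t\langle e,z_j\rangle)$ has time average $1$ for all but at most one $j$.

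For $\varepsilon_j=j^{-\alpha}$ with $\alpha>0$, Theorems 4.1 and 6.1 therefore show that the maximum principle holds throughout the class A1–A2 if and only if $\alpha\le1$. The wide cone condition fails for all these measures.

## 6. Necessity of the Criterion

**Theorem 6.1 (Failure along a quiet ray).** *Suppose that $L$ has a quiet ray, and let $\rho>0$. There is a problem satisfying A1–A2, with random coefficients and a drift linear in $x$, which has a unique optimal control $\hat u$ and for which no solution of (4) associated with $\hat u$ satisfies (6).*

**Remark 6.1.** No condition at infinity is imposed on the adjoint process here. By Theorems 4.1 and 6.1, the following are equivalent for the class A1–A2:

1. $L$ has no quiet ray.
2. For every $\rho>0$, every optimal control of every problem satisfies (6) with a solution of (4) and (7).
3. For some $\rho>0$, every optimal control of every problem satisfies (6) with some solution of (4).

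*Proof.* We choose a drift that carries a frequency along the quiet ray, where the noise damps it only at a bounded average rate. The performance functional then has a cusp, as Weierstrass' function does.

Let $\gamma$ and $K$ be as in (1). Put $\kappa=\rho+K+1$ and $\lambda=3\kappa/2$. Let $\tau$ be $\mathcal G_0$-measurable, with $P(\tau=k)=(e-1)e^{-k}$ for $k\ge1$. Define

$$\xi(t)=\gamma\big(e^{\lambda(\tau-t)^+}\big),\qquad A(t)=-\frac{\xi(t)\dot\xi(t)^\top}{|\xi(t)|^2},\qquad h(t)=\frac{e^{\lambda\tau}\xi(t)}{|\xi(t)|^2}\mathbf 1_{[0,1]}(t),$$

with $\dot\xi=0$ where the derivative does not exist. By (1), $|A|\le\lambda\operatorname{Lip}(\gamma)$ and $|h|\le e^\lambda$.

Let $B$ be scalar, $U=[-1,1]$ and $\mathcal E_t$ trivial, so that controls are deterministic. Consider

$$dX(t)=A(t)X(t)dt+t\,u(t)h(t)dB(t)+dL(t),\qquad X(0)=0,$$

$$f(t,x,u)=\alpha e^{\rho t}u\,\mathbf 1_{[0,1]}(t)+\mathbf 1_{[\tau,\tau+1]}(t)\cos\Big(\langle\gamma(1),x\rangle+\int_0^t\operatorname{Im}\psi(\xi(s))\,ds\Big),$$

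where $\alpha>0$ will be chosen below. Conditions A1–A2 hold. Since $A^\top\xi=-\dot\xi$, the product rule gives, for $t\ge\tau$,

$$\langle\gamma(1),X(t)\rangle=\langle\xi(t),X(t)\rangle=e^{\lambda\tau}\int_0^1s\,u(s)\,dB(s)+\int_0^t\langle\xi(s),dL(s)\rangle .$$

Put $S=(\int_0^1t^2u(t)^2dt)^{1/2}<1$. Computing characteristic functions conditionally on $\tau$, we find

$$J(u)=\alpha\int_0^1u(t)\,dt+\sum_{k\ge1}w_k\exp\big(-\tfrac12e^{2\lambda k}S^2\big),\tag{19}$$

where

$$w_k=E\Big[\mathbf 1_{\{\tau=k\}}\int_k^{k+1}\exp\Big(-\rho t-\int_0^t\Psi(\xi(s))\,ds\Big)dt\Big].$$

On $\{\tau=k\}$, integration by parts and (1) give

$$\int_0^{k+1}\Psi(\xi(s))\,ds=\Psi(\gamma(1))+\frac1\lambda\int_1^{e^{\lambda k}}\Psi(\gamma(y))\frac{dy}y\le\Psi(\gamma(1))+\frac K\lambda+Kk .$$

Hence $w_k\ge c_1e^{-\kappa k}$ for some $c_1>0$.

Suppose $S>0$, and let $k\ge1$ be the least integer with $e^{\lambda k}S\ge1$. Then $e^{-\kappa k}\ge e^{-\kappa}S^{2/3}$. Every term of the series in (19) is maximal at $S=0$, and the $k$-th term falls short of its maximum by at least $c_2S^{2/3}$, where $c_2=(1-e^{-1/2})c_1e^{-\kappa}$. On the other hand, splitting the integral at $t_0=S^{2/3}$ and using the Cauchy–Schwarz inequality,

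$$\int_0^1|u(t)|\,dt\le t_0+S\,t_0^{-1/2}=2S^{2/3}.$$

With $\alpha=c_2/4$ we conclude that

$$J(u)\le J(0)-\tfrac12c_2S^{2/3}.\tag{20}$$

So the optimal controls are exactly those that vanish a.e. on $[0,1]$. Adding the term $-u^2\mathbf 1_{(1,\infty)}(t)$ to $f$ makes $\hat u=0$ the unique optimal control, up to null sets.

Now let $(p,q,r,M)$ be an associated solution of (4) satisfying (6). Since $0$ is interior to $U$,

$$\alpha+t\,E\langle h(t),q(t)\rangle=0\qquad\text{for a.e. }t\in(0,1).$$

Thus $E|q(t)|\ge\alpha e^{-\lambda}/t$ for a.e. $t\in(0,1)$, which contradicts (5). ∎

**Remark 6.2.** Observed noise cannot take the place of hidden noise. Add an independent $n$-dimensional Brownian motion $B'$ to the state above, include it in $\mathcal G_t$, and let it generate $\mathcal E_t$. Subtract $\int_0^t\langle\xi,dB'\rangle$ inside the cosine. Conditioning on $B'$ gives (20) with $E[S^{2/3}]$ in place of $S^{2/3}$, and the same contradiction follows, although the state equation is now uniformly elliptic.

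**Example 6.1 (State-dependent jumps).** Theorem 4.1 becomes false if $\theta$ may depend on $x$. Let $n=1$, and let $L$ be symmetric with $Q=0$ and $\nu=\sum_{j\ge1}(\delta_{2^{-j}}+\delta_{-2^{-j}})$. By Example 5.1 there is no quiet ray. However, $\psi(2\pi2^k)$ equals the same real constant $K_0$ for all integers $k\ge0$.

Let $N(t)$ vanish on $[0,1]$ and be a Poisson process of rate $\lambda$ afterwards. With $U$ and $\mathcal E_t$ as in the proof of Theorem 6.1, consider

$$dX(t)=\mathbf 1_{[0,1]}(t)\,t\,u(t)dB(t)+X(t-)dN(t)+dL(t),\qquad X(0)=0,$$

$$f(t,x,u)=\alpha e^{\rho t}u\,\mathbf 1_{[0,1]}(t)+\mathbf 1_{(1,\infty)}(t)\cos(2\pi x).$$

Each jump of $N$ doubles the state. Conditioning on $N$ therefore gives

$$J(u)=\alpha\int_0^1u(t)\,dt+\sum_{k\ge0}w_k\exp(-2\pi^24^kS^2),$$

where, for a constant $c>0$,

$$w_k=\int_1^\infty e^{-(\rho+K_0)t}P(N(t)=k)\,dt=c\Big(\frac\lambda{\lambda+\rho+K_0}\Big)^k.$$

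Choose $\lambda$ so that the ratio is $2^{-2/3}$. Using the least $k$ with $2^kS\ge1$, we obtain (20) for small $\alpha$, with a new constant $c_2>0$. So $\hat u=0$ is optimal. Condition (6) would require $E[q(t)]=-\alpha/t$ for a.e. $t\in(0,1)$, which again contradicts (5).
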